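# On cross-validation of the moving window rule for weakly dependent functional processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moving window rule of classification when its smoothing factor minimizes the leave-one-out error over all radii. The training data come from a stationary process in a Polish metric space, and the distances between observations have continuous distributions. Under β-mixing, at any rate, we prove that the leave-one-out error is asymptotically never optimistic, uniformly in the radius. The cross-validated rule is therefore consistent under the Besicovitch condition, with no entropy condition and no deletion of neighboring observations. Under α-mixing, however fast, it can be inconsistent in $L^2[0,1]$, even if half of the sample is deleted around each validation point.

**Mathematics Subject Classification.** 62G08, 62H30, 60G10.

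**Keywords and phrases.** Moving window rule, cross-validation, functional data, mixing condition, consistency.

## 1. Introduction

Curves to be classified are often cut from one long record, so that successive observations are dependent. Consistency theorems for such data usually prescribe the smoothing factor in advance, through covering numbers or small ball probabilities. In practice it is chosen by cross-validation. Younso [21] proves consistency of the moving window rule for prescribed smoothing factors under α-mixing, and strong consistency under β-mixing, extending the results of [1]. His simulations use ordinary leave-one-out cross-validation, which those theorems do not cover. We ask whether this cross-validated rule is consistent, and under which of the two mixing conditions.

Let $(\mathcal F,\rho)$ be a Polish metric space and let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary process in $\mathcal F\times\{0,1\}$. Let $Z=(X,Y)$ have the law $P$ of $Z_0$ and be independent of the process. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P(Y=1\mid X=x)$, and $L^*=\mathbb E\min(\eta(X),1-\eta(X))$ for the Bayes error. The closed ball of center $x$ and radius $h\ge0$ is $B_{x,h}$. With $\sigma_i=2Y_i-1$, the *vote* at $x$ is
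$$S_n(x,h)=\sum_{i=1}^n\sigma_i\mathbb 1_{\{X_i\in B_{x,h}\}}.$$
The moving window rule predicts 1 if the vote is positive, and 0 otherwise. Let $\ell(y,s)$ equal 1 if $y\ne\mathbb 1_{\{s>0\}}$, and 0 otherwise. The error probability and the cross-validation criterion are
$$L_n(h)=\int\ell(y,S_n(x,h))\,P(dx,dy),\qquad CV_n(h)=\frac1n\sum_{i=1}^n\ell\big(Y_i,S_n(X_i,h)-\sigma_i\big).$$
Unless stated otherwise, $\hat h_n$ is any measurable minimizer of $CV_n$ on $[0,\infty)$. The cross-validated rule is *consistent* if $\mathbb EL_n(\hat h_n)\to L^*$.

For independent data and a fixed radius, the accuracy of $CV_n(h)$ is studied in [8]. Its minimization is discussed in [7, Ch. 25] and [9], and [14] analyzes the instability of cross-validation for majority votes. In regression, cross-validation is known to be asymptotically optimal for mixing time series [10] and for independent functional data [17], under smoothness assumptions and over restricted ranges of bandwidths. A common precaution against dependence is to delete the neighbors in time of each validation point [5, 6, 15]. We know of no earlier consistency theorem for the present selector with dependent data, even in $\mathbb R^d$.

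The main obstacle is that many windows may be tied at the selected radius. A single observation can then change both $L_n$ and $CV_n$ by an amount of order one. This prevents the usual reduction to independent blocks, which alters a small fraction of the sample. Our aim is to show that β-mixing nevertheless suffices at any rate, and that α-mixing suffices at no rate.

## 2. Mixing conditions and preliminaries

All random elements take values in Polish spaces, and the probability space is enlarged by independent uniform variables when needed. We write $\mathcal L(A)$ for the law of $A$, $d_{TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$, and
$$\beta(A,B)=d_{TV}\big(\mathcal L(A,B),\mathcal L(A)\otimes\mathcal L(B)\big).$$

**Definition 2.1.** Put $\beta(t)=\beta((Z_i)_{i\le0},(Z_i)_{i\ge t})$. Let $\alpha(t)$ be the supremum of $|\mathbb P(E_1\cap E_2)-\mathbb P(E_1)\mathbb P(E_2)|$ over events $E_1$ determined by $(Z_i)_{i\le0}$ and $E_2$ determined by $(Z_i)_{i\ge t}$. The process is β-mixing if $\beta(t)\to0$, and α-mixing if $\alpha(t)\to0$.

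The first condition implies the second, and both imply ergodicity (see [3]). We use Berbee's coupling lemma [2].

**Lemma 2.2.** *Given $(A,B)$ and an independent uniform variable, there is a function $A^*$ of the three which is distributed as $A$, is independent of $B$, and satisfies $\mathbb P(A^*\neq A)=\beta(A,B)$.*

For a finite interval $J\subset\mathbb Z$ and $s\geq 1$,
$$\beta\big((Z_j)_{j\in J},(Z_j)_{\operatorname{dist}(j,J)\ge s}\big)\le3\beta(s).\tag{2.1}$$
Indeed, the joint law of the left, middle and right parts is within $2\beta(s)$ of the product of their laws. That of the two outer parts is within $\beta(s)$ of the product of theirs.

Let $\mathcal H$ denote entropy, $\mathcal H_2$ the binary entropy function and $\mathcal I$ mutual information, all with natural logarithms. We use the chain rule, the data processing inequality and Pinsker's inequality $\beta(A,B)\le\sqrt{\mathcal I(A;B)/2}$. In particular,
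$$\mathcal I(W;O,D)\le\mathcal H(D)\quad\text{if $O$ is independent of $W$ and $D$ is discrete.}\tag{2.2}$$
The next lemma is a mixing version of the information bounds on selection bias in [4, 19].

**Lemma 2.3.** *Let $W_1,\dots,W_N$ be identically distributed, with $\beta((W_j)_{j\le i},W_{i+s})\le\gamma$ for all $i\le N-s$. Let $T$ be any random element, and let $I$ be uniform on $\{1,\dots,N\}$ and independent of all these variables. Then*
$$\beta(T,W_I)\le\gamma+\sqrt{s\,\mathcal I(T;W_1,\dots,W_N)/(2N)}.$$

## 3. Consistency in function space under β-mixing

**Assumption 3.1.** For every $t\ge1$, the law of $\rho(X_0,X_t)$ has no atom.

**Assumption 3.2** (Besicovitch condition). As $h\downarrow0$, the function $\eta_h(x)=\mu(B_{x,h})^{-1}\int_{B_{x,h}}\eta\,d\mu$ converges to $\eta$ in $\mu$-measure.

**Remark 3.3.** Assumption 3.1 holds in a Banach space if $X_t$ is a function of the past plus an independent innovation which gives mass zero to every sphere. The law of $(X_0,X_t)$ may be singular with respect to $\mu\otimes\mu$. Assumption 3.2 is the one used in [1, 21], and it holds for every distribution in $\mathbb R^d$.

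Our main tool says that a point of a long block can be made almost independent of that block. Only a few observations are modified, and a prescribed coloring of all the observations is preserved. The length of the block is found by a pigeonhole argument over scales, in the spirit of the entropy decrement argument of [20].

**Lemma 3.4.** *Let $V$ be independent of $\mathbf Z=(Z_j)_{j\in\mathbb Z}$. Let $c(V,z)$ be a measurable function with finitely many values, and put $H=\mathcal H(c(V,Z_0)\mid V)$. For all positive integers $p$ and $\Lambda$, there is an integer $m\in[2^\Lambda,4^\Lambda]$ with the following property. If $I$ is uniform on $\{1,\dots,m\}$ and independent of $(V,\mathbf Z)$, one can construct a sequence $\mathbf Z'$ such that*

1. *$(V,I,\mathbf Z')$ has the same law as $(V,I,\mathbf Z)$;*
2. *$Z'_j=Z_j$ for $|j-I|\ge p$, and $c(V,Z_j')=c(V,Z_j)$ for all $j$;*
3. *the law of $(V,Z_1',\dots,Z_m',Z_I)$ is within*
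$$3\beta(p)+p2^{-\Lambda}+2\sqrt{pH/\Lambda}$$
*of $\mathcal L(V,Z_1,\dots,Z_m)\otimes P$ in total variation.*

**Theorem 3.5.** *If the process is β-mixing and Assumption 3.1 holds, then*
$$\mathbb E\Big|\sup_{h\ge0}\big(L_n(h)-CV_n(h)\big)\Big|\longrightarrow0\quad\text{as }n\to\infty.$$

**Corollary 3.6.** *Suppose that the process is β-mixing and that Assumption 3.1 holds.*

(i) *Let $h_n\to0$ be deterministic, and let $\hat h_n$ minimize $CV_n$ over a possibly random set containing $h_n$. Then $\mathbb EL_n(\hat h_n)\le\mathbb EL_n(h_n)+o(1)$.*

(ii) *If Assumption 3.2 also holds and $\hat h_n$ minimizes $CV_n$ over $[0,\infty)$, then $\mathbb EL_n(\hat h_n)\to L^*$.*

Part (ii) covers minimization over the distances $\rho(X_i,X_j)$, $1\le i,j\le n$, since $CV_n$ changes only at these values. Unlike the results of [21], it requires no mixing rate, no covering numbers and no bound on joint small ball probabilities.

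## 4. Inconsistency in function space under mixing conditions

The theorems of [21] use the local dependence condition
$$\mathbb P(X_i\in B_{x,h},\,X_j\in B_{x,h})\le C\mu(B_{x,h})^{1+\epsilon_1},\qquad i\ne j.\tag{4.1}$$
Even with this condition, β-mixing cannot be replaced by α-mixing in Corollary 3.6.

**Theorem 4.1.** *Let $(a_t)_{t\ge1}$ be any positive sequence, $0<\epsilon<1/2$ and $0<\epsilon_1<1$. There is a stationary process, with $X_i$ in a compact subset of $L^2[0,1]$, which satisfies Assumptions 3.1 and 3.2, condition (4.1), and $\alpha(t)\le a_t$ for all $t$, and for which*
$$L^*=\epsilon,\qquad\limsup_{n\to\infty}\mathbb EL_n(\hat h_n)=1-\epsilon$$
*for every choice of minimizers. The same is true if the $i$-th term of $CV_n$ is computed after deleting any block of at most $n/2$ consecutive observations containing $Z_i$.*

Nor can Assumption 3.1 be replaced by (4.1). In the next example the failure is caused by an atom at a positive distance.

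**Theorem 4.2.** *For $0<\epsilon<1/2$, there is a stationary process on a compact metric space with the following properties. The coefficients $\beta(t)$ decay exponentially, the $X_i$ are almost surely distinct, Assumption 3.2 holds, and (4.1) holds with $\epsilon_1=1$. Moreover $L^*=16\epsilon/17$, whereas $\mathbb EL_n(\hat h_n)\to8/17$ for every choice of minimizers.*

## 5. Proofs

### Proof of Lemma 2.3

On each residue class modulo $s$, successive applications of Lemma 2.2 give independent variables $W_i^*$, distributed as $W_i$, with $\mathbb P(W_i^*\ne W_i)\le\gamma$. By independence and data processing, the sum of $\mathcal I(T;W_i^*)$ over one class is at most $\mathcal I(T;W_1,\dots,W_N)$. Sum over the $s$ classes and apply the inequalities of Pinsker and Jensen. □

### Proof of Lemma 3.4

We first work at the origin. By (2.1) and Lemma 2.2, there is $Z^*$ with law $P$, independent of $(Z_j)_{|j|\ge p}$, such that $\mathbb P(Z^*\ne Z_0)\le3\beta(p)$. The pair $(\mathbf Z,Z^*)$ is independent of $V$. Put
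$$A=\big(V,\ (Z_j)_{|j|\ge p},\ (c(V,Z_j))_{|j|<p}\big).$$
Draw $\mathbf Z'$ from $\mathcal L(\mathbf Z\mid A)$, conditionally independently of $(\mathbf Z,Z^*)$. Properties 1 and 2 then hold with $I=0$, and
$$\mathcal I(Z^*;V,\mathbf Z')\le\mathcal I(Z^*;A)\le\mathcal H\big((c(V,Z_j))_{|j|<p}\mid V\big)\le2pH.$$

Now shift both sequences so that the origin moves to an independent position $I$, uniform on $\{1,\dots,4^\Lambda\}$, and keep the same notation. By stationarity, $(V,\mathbf Z')$ is independent of $I$. Hence
$$\mathcal I(I;V,\mathbf Z',Z^*)=\mathcal I(I;Z^*\mid V,\mathbf Z')\le\mathcal I(Z^*;I,V,\mathbf Z')\le2pH.$$

Expand the left side by the chain rule over the binary digits of $I-1$, beginning with the most significant. One of the first $\Lambda$ terms is at most $2pH/\Lambda$. There is therefore a dyadic interval of length $2m$, with $2^\Lambda\le m<4^\Lambda$, having this property: given that $I$ lies in it, $(V,\mathbf Z',Z^*)$ carries information at most $2pH/\Lambda$ about which half contains $I$. By stationarity we may take the interval to be $\{1,\dots,2m\}$.

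Let $\nu_0$ and $\nu_1$ be the laws of $(V,Z'_1,\dots,Z'_m,Z^*)$ given that $I$ lies in the left and the right half, respectively. Pinsker's inequality, applied to each of them and their average, gives
$$\tfrac12d_{TV}(\nu_0,\nu_1)^2\le2pH/\Lambda.$$
Given $I=i\ge m+p$, the observations $Z_1,\dots,Z_m$ are unmodified and independent of $Z^*$. Thus $\nu_1$ is within $p/m$ of $\mathcal L(V,Z_1,\dots,Z_m)\otimes P$. Condition on $I\le m$ and replace $Z^*$ by $Z_I$ to obtain property 3. □

### Proof of Theorem 3.5

We split each vote into the contribution of a random block and that of the remaining observations. Once the second contribution is known at $O(\log n)$ random points, its value at a further point is almost independent of the block. Lemma 3.4 then turns a point of the block into a test point without changing the known values.

Put $X_\infty=X$ and
$$\omega(\tau)=\sup_{1\le t\le\infty}\ \sup_{h\ge0}\ \mathbb P\big(|\rho(X_0,X_t)-h|\le\tau\big).$$
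For $t_0\le t\le\infty$, the laws of $(X_0,X_t)$ and $(X_0,X_{t_0})$ differ by at most $2\beta(t_0)$. Continuous distribution functions are uniformly continuous, so Assumption 3.1 gives $\omega(\tau)\to0$ as $\tau\to0$.

In particular, $\mu$ has no atoms and the observations are distinct. Therefore $L_n(0)-CV_n(0)=\mathbb EY-n^{-1}\sum_iY_i$, which tends to 0 in $L^1$. It suffices to prove that the upper limit of $\mathbb E\sup_h(L_n(h)-CV_n(h))$ is at most 0.

**Step 1. Finitely many radii.** Call *candidates* the number 0, the distances $\rho(X_i,X_j)$, and the quantiles
$$\min\{h:\mu(B_{X_i,h})\ge s/n^2\},\qquad 1\le s<n^2,$$
where $1\le i,j\le n$. For $n\geq 2$ they are indexed by a fixed set of at most $n^4$ elements. Each is a function of at most two specified observations.

If $h'$ is the largest candidate not exceeding $h$, then $CV_n(h)=CV_n(h')$ and $\mu(B_{X_i,h}\setminus B_{X_i,h'})\le n^{-2}$ for every $i$. Hence $|L_n(h)-L_n(h')|\le1/n$. Let $\tilde h$ be a candidate maximizing $L_n-CV_n$, and let $\tilde a$ be its index. We must show that
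$$\limsup_{n\to\infty}\mathbb E\big(L_n(\tilde h)-CV_n(\tilde h)\big)\le0.\tag{5.1}$$

**Step 2. The random block.** Fix an integer $p\ge2$ and a number $\tau>0$ such that $\delta=2\tau+\omega(2\tau)\le1/2$. Choose a measurable map $q:\mathcal F\to\mathcal F$ with a finite number $M$ of values and $\mathbb P(\rho(X,q(X))>\tau)\le\tau$.

The symbols $o$ and $O$ refer to $n\to\infty$ with $p,\tau$ fixed. A quantity $e$ is *negligible* if
$$\lim_{p\to\infty}\limsup_{\tau\to0}\limsup_{n\to\infty}|e|=0.$$
We write $\approx$ for equality up to a negligible term.

Let $k=p\lceil\log n\rceil$, and let $\xi_1,\dots,\xi_k$ be independent points with law $\mu$, independent of the process and of $Z$. Put $S(x)=S_n(x,\tilde h)$ and
$$V=\big(\tilde h,(\xi_u,S(\xi_u))_{u\le k}\big),\qquad c(V,(x,y))=\big(y,\ q(x),\ (\mathbb 1_{\{\rho(\xi_u,x)\le\tilde h\}})_{u\le k}\big).$$
The variables $X,\xi_u,\tilde h$ are independent. Replacing $X$ by $q(X)$ therefore changes the $u$-th indicator with probability at most $\delta$. It follows that
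$$\mathcal H(c(V,Z)\mid V)\le\log(2M)+k\mathcal H_2(\delta).$$
Apply Lemma 3.4 to a copy of $V$ independent of the process, with $\Lambda=\lfloor\frac14\log_2n\rfloor$. It gives a deterministic $m\in[n^{1/4}/2,\sqrt n]$ for which the bound in property 3 is negligible.

Let $t$ be uniform on $\{1,\dots,n\}$ and $I$ uniform on $\{1,\dots,m\}$, independent of each other and of all the preceding variables. Define
$$W=(Z_{t+1},\dots,Z_{t+m}),\qquad S_W(x,h)=\sum_{j=t+1}^{t+m}\sigma_j\mathbb 1_{\{X_j\in B_{x,h}\}},\qquad R(x)=S(x)-S_W(x,\tilde h).$$

We shall use the following construction twice. Let $J$ be a fixed interval translated by $t$, and let $s\geq 1$. The vector $(Z_j)_{j\in J}$ is independent of $t$. Lemma 2.2 and (2.1) give a copy $\mathcal O$ of $\big(t,(Z_j)_{\operatorname{dist}(j,J)\ge s}\big)$ that is independent of this vector. Let $h^*$ be the candidate of index $\tilde a$ computed from $\mathcal O$, or 0 if a required observation is missing. Since $t$ is independent of $\tilde a$,
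$$\mathbb P(\mathcal O\text{ differs from the original, or }h^*\ne\tilde h)\le3\beta(s)+2(|J|+2s)/n.\tag{5.2}$$

**Step 3. The block is almost independent of $V$.** Write $W_i^+=(Z_j)_{i-p<j\le i+m+p}$. We claim that
$$\beta(V,W_t^+)=o(1).\tag{5.3}$$
Let $N=\lfloor n^{3/4}\rfloor$. Use the construction with $J=(t-p,t+N+m+p]$ and $s=N$. Let $V^*$ be $V$ with its first coordinate replaced by $h^*$. Then $\mathbb P(V^*\ne V)=o(1)$, and (2.2) gives
$$\mathcal I(V^*;W^+_{t+1},\dots,W^+_{t+N})\le4\log n+k\log(2n+1)=O(\log^2n).$$
Apply Lemma 2.3 with spacing $3\lceil\sqrt n\rceil$, for which $\gamma=o(1)$. It yields $\beta(V^*,W^+_{t+t'})=o(1)$, where $t'$ is independent and uniform on $\{1,\dots,N\}$. The laws of $t+t'$ and $t$ differ by at most $N/n$, which proves (5.3).

**Step 4. The outside vote at a test point.** Use the construction again, now with $J=(t,t+m]$ and $s=p$. From here on, $\mathcal O$ and $h^*$ refer to this second use. Call *margin* the set of indices at distance $1,\dots,p-1$ from $J$, and put
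$$T=\big(\mathcal O,\ \tilde a,\ (q(X_j),Y_j)_{j\text{ in the margin}}\big).$$
Let $r_T(x)$ be the vote at $x$, with radius $h^*$, of the quantized margin together with the observations in $\mathcal O$ whose indices lie in $[1,n]$.

Let $E$ be the event that neither failure in (5.2) occurs and that $J$ and its margin lie in $[1,n]$. Then $\mathbb P(E^c)$ is negligible. Define $R^*=R$ on $E$ and $R^*=r_T$ on $E^c$.

The functions $R^*$ and $r_T$ differ only through the quantization of the margin, so $|R^*-r_T|\le2p$. They can differ at $x$ only if some $j$ in the margin has $\rho(X_j,q(X_j))>\tau$ or $|\rho(x,X_j)-\tilde h|\le\tau$. By (5.3),
$$\mathbb P\big(R^*(x)\ne r_T(x)\big)\le2p\delta+o(1)\qquad\text{for }x=X\text{ and for }x=X_{t+I}.\tag{5.4}$$
Let $\pi$ denote this probability for $x=X$.

We now use the conditioning argument known as pinning [13, 18]. Put $G_j=(h^*,(\xi_u,R^*(\xi_u))_{u\le j})$. The pair $(T,G_k)$ is determined by:

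- $(\mathcal O,\xi_1,\dots,\xi_k)$, which is independent of $W$;
- the index $\tilde a$ and the quantized margin;
- the $k$ integers $R^*(\xi_u)-r_T(\xi_u)$.

Hence (2.2) gives
$$\mathcal I(W;T,G_k)\le4\log n+2p\log(2M)+k\big(\mathcal H_2(\pi)+\pi\log(4p)\big).\tag{5.5}$$
The right side is $O(\log n)$, and its ratio to $k$ is negligible. By the chain rule,
$$\sum_{j=0}^{k-1}\mathcal I\big(W;R^*(X)\mid G_j,X\big)\le\mathcal I(W;G_k).$$
Fix an index $j_0$ giving the smallest term, which is negligible, and put $G=G_{j_0}$. Define
$$\kappa_{G,x}=\mathcal L(R^*(x)\mid G),\qquad\Delta(x)=d_K\big(\mathcal L(r_T(x)\mid W,G),\ \kappa_{G,x}\big),$$
where $d_K$ is the supremum distance between distribution functions. These laws are defined for all $x$ at once, as images of regular conditional distributions of the underlying variables. By Pinsker's inequality and (5.4), $\mathbb E\Delta(X)$ is negligible.

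**Step 5. The outside vote at a point of the block.** We show that $\mathbb E\Delta(X_{t+I})$ is also negligible. Given $(W,G)$, draw independent copies $T_1,\dots,T_p$ from $\mathcal L(T\mid W,G)$. Let $\widehat\Delta(x)$ be the $d_K$ distance between $\kappa_{G,x}$ and the empirical law of $r_{T_1}(x),\dots,r_{T_p}(x)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] bounds the probability of an empirical $d_K$ deviation larger than $v$ by $2e^{-2pv^2}$. Hence, for every $x$,
$$\mathbb E\big(|\widehat\Delta(x)-\Delta(x)|\ \big|\ W,G\big)\le2/\sqrt p.$$
The function $\widehat\Delta$ is determined by $(G,T_1,\dots,T_p)$. Conditional independence and (5.5) give
$$\mathcal I(W;G,T_1,\dots,T_p)\le\mathcal I(W;G)+p\,\mathcal I(W;T\mid G)=O(\log n).$$
Apply Lemma 2.3 to the $m$ coordinates of $W$, with spacing $\lceil\log n\rceil$. It gives $\mathbb E\widehat\Delta(X_{t+I})=\mathbb E\widehat\Delta(X)+o(1)$. Therefore
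$$\mathbb E\Delta(X_{t+I})\le\mathbb E\Delta(X)+4/\sqrt p+o(1).$$

**Step 6. Comparison of the two errors.** For a value $g$ of $G$ and $z=(x,y)$, put
$$\psi(g,z,s)=\int\ell(y,r+s)\,\kappa_{g,x}(dr).$$
An additional vote for the true label cannot create an error, so
$$\psi(g,z,s+2y-1)\le\psi(g,z,s).\tag{5.6}$$
On $E$, the variable $G$ equals
$$\Gamma(V,W)=\Big(\tilde h,\big(\xi_u,\ S(\xi_u)-S_W(\xi_u,\tilde h)\big)_{u\le j_0}\Big).$$
We claim that
$$\begin{aligned}\mathbb EL_n(\tilde h)&\approx\mathbb E\psi\big(\Gamma(V,W),Z,S_W(X,\tilde h)\big),\\ \mathbb E\,CV_n(\tilde h)&\approx\mathbb E\psi\big(\Gamma(V,W),Z_{t+I},S_W(X_{t+I},\tilde h)-\sigma_{t+I}\big).\end{aligned}\tag{5.7}$$

For the first line, start from $\mathbb EL_n(\tilde h)=\mathbb E\ell(Y,R(X)+S_W(X,\tilde h))$. Replace $R$ by $r_T$ and $\tilde h$ by $h^*$, at negligible cost by (5.4) and the bound on $\mathbb P(E^c)$. Then condition on $(W,G,Z,I)$. The function $r\mapsto\ell(y,r+s)$ is the indicator of a half-line, so replacing the conditional law of $r_T(X)$ by $\kappa_{G,X}$ costs at most $\mathbb E\Delta(X)$. Finally replace $(G,h^*)$ by $(\Gamma(V,W),\tilde h)$.

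The second line follows in the same way from Step 5, because the law of $t+I$ is within $m/n$ of the uniform law on $\{1,\dots,n\}$.

By (5.3), both right sides of (5.7) change by $o(1)$ if $V$ and $W$ are made independent. We may therefore compute them in the setting of Lemma 3.4, with $W=(Z_1,\dots,Z_m)$ and $W'=(Z_1',\dots,Z_m')$.

The colors are preserved, so $\Gamma(V,W')=\Gamma(V,W)$, and $Y_j'=Y_j$ and $q(X_j')=q(X_j)$ for all $j$. Outside an event of probability $2p\delta$, every $j$ with $0<|j-I|<p$ satisfies
$$\rho(X_j,X_j')\le2\tau<|\rho(X_I,X_j)-\tilde h|.$$
In that case all observations other than the $I$-th cast the same vote at $X_I$ in $W$ and in $W'$. The vote of $Z_I'$ there is 0 or $\sigma_I$. By (5.6) and property 3 of Lemma 3.4,
$$\begin{aligned}\mathbb E\psi\big(\Gamma(V,W),Z_I,S_W(X_I,\tilde h)-\sigma_I\big)&\ge\mathbb E\psi\big(\Gamma(V,W'),Z_I,S_{W'}(X_I,\tilde h)\big)-2p\delta\\&\approx\mathbb E\psi\big(\Gamma(V,W),Z,S_W(X,\tilde h)\big).\end{aligned}$$
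Thus $\mathbb E(L_n(\tilde h)-CV_n(\tilde h))$ is bounded above by a negligible quantity. Since it depends on neither $p$ nor $\tau$, (5.1) follows. □

### Proof of Corollary 3.6

Fix $h$, $p$ and $i\le n$. Deleting the observations with $0<|j-i|<p$ changes the leave-one-out vote at $X_i$ with probability at most $2p\omega(h)$. By (2.1), we may then replace $Z_i$ by $Z$ at a cost of $3\beta(p)$. Restoring all the observations changes the vote at $X$ with probability at most $2p\omega(h)$. Hence
$$|\mathbb E\,CV_n(h)-\mathbb EL_n(h)|\le3\beta(p)+4p\omega(h).$$
For $h_n\to0$, Theorem 3.5 now gives
$$\mathbb EL_n(\hat h_n)\le\mathbb E\,CV_n(\hat h_n)+o(1)\le\mathbb E\,CV_n(h_n)+o(1)=\mathbb EL_n(h_n)+o(1),$$
which is (i).

For fixed $h>0$ and $\mu$-almost every $x$, the ergodic theorem gives $S_n(x,h)/n\to\mu(B_{x,h})(2\eta_h(x)-1)$, with $\mu(B_{x,h})>0$. The excess error of a classifier is the integral of $|2\eta-1|$ over the set where it differs from the Bayes rule. Consequently
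$$\limsup_{n\to\infty}\mathbb EL_n(h)-L^*\le\int|2\eta-1|\,\mathbb 1_{\{(2\eta-1)(2\eta_h-1)\le0\}}\,d\mu\le2\int|\eta-\eta_h|\,d\mu.$$
Under Assumption 3.2, a diagonal argument gives $h_n\to0$ with $\mathbb EL_n(h_n)\to L^*$. So (ii) follows from (i). □

### Proof of Theorem 4.1

We use the classical fact that a very small correlation, repeated in many Gaussian coordinates, is easy to detect although its maximal correlation stays small.

**Construction.** Let the labels be independent with $\mathbb P(Y_i=0)=\epsilon$. Independently, let $U_i$ be independent uniform variables on $[0,1]$, with binary digits $e_{i,k}$. Fix $0<r\le1/6$ with $2/(1+3r)\ge1+\epsilon_1$. Parameters $n_k,r_k,d_k,s_{k+1}$ will be chosen inductively in this order, with $0<r_k\le r$, $s_1=1$ and $0<s_{k+1}\le s_k/4$.

Given the labels, take for each level $k$ a family of $d_k$ centered Gaussian sequences indexed by $i\in\mathbb Z$, with unit variances and covariances
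$$r_k(2+\sigma_i\sigma_j)\big(1-|i-j|/(2n_k)\big)_+,\qquad i\ne j.\tag{5.8}$$
All these sequences are conditionally independent of each other and of $(U_i)$. The covariance matrix is $1-3r_k$ times the identity, plus a positive semidefinite matrix of norm at most $6r_kn_k$.

Let $D_{i,k}\in\mathbb R^{d_k}$ be the vector of their signs at time $i$, divided by $\sqrt{d_k}$. Call $C_{i,k}=(e_{i,l},D_{i,l})_{l<k}$ the *class* of $i$ at level $k$. Each level has finitely many classes.

Consider the Hilbert sum of a line and of one copy of $\mathbb R^{d_k}$ for each level $k$ and each class at that level. It is isometric to $L^2[0,1]$. Define $X_i$ as follows.

- Its coordinate on the line is $A_i=\sum_ks_{k+1}e_{i,k}$, a strictly increasing function of $U_i$.
- At level $k$, it has component $s_kD_{i,k}$ in the copy indexed by $C_{i,k}$, and 0 in the other copies.

These vectors lie in a compact set. Also $X_i$ is independent of $Y_i$. Thus $\eta=1-\epsilon$, $L^*=\epsilon$, and Assumption 3.2 holds. By orthogonality,
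$$\|X_i-X_j\|^2=\begin{cases}(A_i-A_j)^2+f_k(C_{i,k},C_{j,k})&\text{if }C_{i,k}\ne C_{j,k},\\[2pt]2s_k^2\big(1-\langle D_{i,k},D_{j,k}\rangle\big)+\theta_{ijk}&\text{if }C_{i,k}=C_{j,k},\end{cases}\tag{5.9}$$
where $f_k\ge2s_k^2$ is a deterministic function and $0\le\theta_{ijk}\le7s_{k+1}^2$.

For $i\ne j$ the classes almost surely differ at some level. So $\|X_i-X_j\|^2$ is the sum of the atomless variable $(A_i-A_j)^2$ and a variable with countably many values. This proves Assumption 3.1.

For standard Gaussian sequences $\zeta,\zeta'$ made of independent pairs with correlations in $[0,3r]$, Nelson's inequality [16] gives $\mathbb Ef(\zeta)f(\zeta')\le\|f\|_{1+3r}^2$. Apply it conditionally on the labels, with $U_i,U_j$ encoded by an uncorrelated pair. This gives (4.1) with $C=1$.

**Choice of $n_k$.** The process $(Y_i,U_i,C_{i,k})$ involves only earlier parameters. It is stationary and finitely dependent. By the ergodic theorem and the Glivenko–Cantelli argument, almost surely
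$$\sum_{j\in J}\sigma_j\mathbb 1_{\{C_{j,k}=c,\ U_j\in Q\}}=|J|(1-2\epsilon)\,\mathbb P(C_{0,k}=c,\ U_0\in Q)+o(n),$$
uniformly over classes $c$, intervals $Q\subset[0,1]$ and intervals $J\subset[1,n]$. We can therefore choose $n_k>n_{k-1}$ so that, with probability at least $1-1/k$, the sample of size $n_k$ has the following property.

(a) Some label is 0. Moreover, any set made of one whole class, together with the points of each other class whose $U_j$ lies in some interval, has positive total vote after deletion of any block of at most $n_k/2$ indices.

**Choice of $r_k$.** Require $12r_kn_k\le\min_{t\le2n_k}a_t$. For a sequence with covariances (5.8), linear combinations over disjoint sets of times have correlation at most $6r_kn_k/(1-3r_k)\le12r_kn_k$. The correlation is 0 if the sets are at distance at least $2n_k$.

The maximal correlation of two jointly Gaussian families equals the largest correlation between their linear spans [11]. Conditionally on $(Y_i,U_i)_{i\in\mathbb Z}$, events $E_1,E_2$ as in Definition 2.1 therefore have covariance at most
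$$\sup\{12r_kn_k:2n_k>t\}\le a_t$$
in absolute value. Their conditional probabilities depend only on $(Y_i,U_i)_{i\le0}$ and $(Y_i,U_i)_{i\ge t}$ respectively, and so are independent. Hence $\alpha(t)\le a_t$.

**Choice of $d_k$ and $s_{k+1}$.** Put $\varphi(v)=\frac2\pi\arcsin v$. Given the labels, $\langle D_{i,k},D_{j,k}\rangle$ is an average of $d_k$ independent signs. For distinct $i,j\le n_k$, its mean is at least $\varphi(3r_k/2)$ if $Y_i=Y_j$, and lies in $[\varphi(r_k/2),\varphi(r_k)]$ otherwise. For a sample point and the independent point $X$, the mean is 0. Define
$$h_k^2=2s_k^2\big(1-\varphi(5r_k/4)\big),\qquad\bar h_k^2=2s_k^2\big(1-\varphi(r_k/4)\big).$$
By the law of large numbers and (5.9), we can take $d_k$ large and $s_{k+1}$ small so that, with probability at least $1-1/k$:

(b) two sample points are within $h_k$ exactly when they have the same class and the same label;

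(c) two sample points are within $\bar h_k$ exactly when they have the same class;

(d) no sample point is within $\bar h_k$ of $X$.

**Failure of the rule.** By (a) and (b), $CV_{n_k}(h_k)=0$. By (c) and (5.9), for $h\ge\bar h_k$ the window of every sample point is a set of the kind described in (a). All validation predictions then equal 1, so $CV_{n_k}(h)>0$. Both statements remain true when blocks are deleted.

Every minimizer is therefore smaller than $\bar h_k$, and by (d) the rule predicts 0 at $X$. Thus $\mathbb EL_{n_k}(\hat h_{n_k})\ge1-\epsilon-2/k$. No classifier has error larger than $1-\epsilon$, which completes the proof. □

### Proof of Theorem 4.2

**Construction.** On $\{0,1\}^{\mathbb N}$ use the ultrametric $\rho_0(u,u')=2^{-\min\{k\ge1:u_k\ne u_k'\}}$. Take five copies of this space, with
$$\rho\big((u,b),(u',b')\big)=\rho_0(u,u')+\mathbb 1_{\{b\ne b'\}},\qquad b,b'\in\{1,\dots,5\}.$$
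Let $\nu_y$ be the law under which the digits are independent, the first equals $y$ with probability $1-\epsilon$, and the others are fair.

To form a cycle, draw $u\sim\nu_1$ and $v,w\sim\nu_0$ independently. List $(u,1),\dots,(u,4)$ with label 1, and then $(v,1),\dots,(v,4)$ with label 0. With probability $1/2$, append $(w,5)$ with label 0. Take the stationary process made of independent cycles. Their lengths are 8 or 9, so renewal coupling gives exponential β-mixing.

The observations are almost surely distinct, and $\eta$ is continuous. The first four copies have total mass $16/17$, and $L^*=16\epsilon/17$.

A ball of radius less than 1 lies in one copy. Given the cycle lengths, distinct observations in one copy have independent positions, whose laws are bounded above and below by multiples of the uniform law. A ball of radius at least 1 has mass at least $1/17$. These facts give (4.1) with $\epsilon_1=1$.

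**The radius 1.** In each of the first four copies the labels alternate in time, so the total vote of the copy is $-1$, 0 or 1. At radius 1, the window of an observation contains its own copy and the other three members of its quadruple. Its leave-one-out vote is thus within 1 of $2\sigma_i$, and it is classified correctly. Points of the fifth copy are also classified correctly. Only the incomplete quadruples at the two ends of the sample can cause errors, so $n\,CV_n(1)\le6$.

**The other radii.** Put $w_n=n^{-3/2}$. The following statements hold with probability tending to 1.

In each seventh of the sample, the label 1 points of the first copy occupy of order $n$ distinct balls of radius $w_n$. These have total mass of order $n^{-1/2}$, so one of the label 0 points falls in one of them. We obtain seven disjoint pairs with opposite labels.

For $h\in[w_n,1)\cup[1+w_n,\infty)$, the two members of a pair have the same window, with some total vote $s$. Since $s-1>0$ and $s+1\le0$ cannot both hold, each pair produces an error. Hence $n\,CV_n(h)\ge7$.

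For $h<w_n$, all but $o(n)$ observations are alone in their windows, and those with label 1 are misclassified.

It follows that $\hat h_n\in[1,1+w_n)$ with probability tending to 1. Except with probability $O(nw_n)$, the window of $X$ at all such radii contains exactly the observations of its own copy. The prediction then depends only on that copy and on the sample. It is wrong with probability $1/2$ on the first four copies, and is correct on the fifth. Therefore $\mathbb EL_n(\hat h_n)\to8/17$. □

## 6. Conclusion

With a prescribed smoothing factor, the moving window rule is consistent under either of the mixing hypotheses of [21]. Cross-validation separates them. When distances have continuous laws and the Besicovitch condition holds, ordinary leave-one-out selection over all radii is consistent for every β-mixing process. No rate of α-mixing gives this guarantee in $L^2[0,1]$, even when long blocks are deleted. Our positive result concerns convergence in mean. We have not determined whether Theorem 3.5 also holds almost surely.
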